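# A Short Proof for Hierarchy in Energy Games

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper revisits the energy-efficient power control game on a multiple access channel with one leader and $K-1$ followers. Lasaulce, Hayel, El Azouzi and Debbah showed that, in the non-saturated regime and under conditions on the efficiency function, this game has a unique and explicit Stackelberg equilibrium. We give a shorter, self-contained proof. When the leader's signal-to-interference plus noise ratio is taken as the parameter, the equilibria of the followers form one explicit curve, and the leader's utility vanishes at both of its ends. Existence follows whenever the load allows the followers an equilibrium, and uniqueness follows from Rolle's theorem under the original stationary point condition. The same curve shows that following is better than leading, and that both are better than the non-saturated Nash equilibrium when the latter exists.

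## I. Introduction

We consider $K$ transmitters which share a receiver. Each selects its power to maximize the number of bits it delivers per joule, as in the game of Goodman and Mandayam [2]. The authors of [1] let one user move first. Their main result [1, Prop. 2] states that, in the non-saturated regime and under conditions on the efficiency function, the Stackelberg equilibrium (SE) exists, is unique, and has a closed form. They deduce that all users gain with respect to the non-saturated Nash equilibrium (NE).

The proof in [1, App. A] works with the leader's power. It imports the known NE for the followers, substitutes it into the leader's signal-to-interference plus noise ratio (SINR), and differentiates the composite utility. It then finds a solution of the first-order condition by a Taylor expansion with third-order remainder, and inverts the SINR map to recover the powers. The extension to several leaders in [3] states existence without extra conditions, but refers to [1] for the argument. The closest later proof that we know is for a multi-carrier model [4, App. B]. It also differentiates the composite utility with respect to the power, and it assumes that the first-order condition has exactly one positive solution. It already allows $f'(0)=0$, where $f$ is the efficiency function, in place of the curvature condition of [1].

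Here we pass to the SINRs before solving anything. This has three advantages: 1. One identity gives the followers' equilibrium, its uniqueness and the final powers, so no equilibrium theorem has to be quoted; 2. The leader's utility becomes $f(x)/x$ times an affine function, which visibly has an interior global maximum, so the chain rule computation and the Taylor expansion disappear; 3. The NE lies on the same curve as the SE, which makes the comparisons immediate.

The ingredients are classical, and our contribution is the proof obtained by combining them. The expression of powers in terms of SINRs is standard in CDMA power control [5], and this correspondence is known to explain the uniqueness of the NE [6]. The maximization of $f(x)/x$ is studied in [7]. The remark that a leader can secure his Nash utility is standard in duopoly theory (see e.g., [8]). Everything we use from these works is proved below.

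Sec. II sets up the model. Sec. III proves the main result and its two consequences. Sec. IV treats successive interference cancellation (SIC), and Sec. V concludes. The Appendix deals with finite power limits.

## II. Signal model and review of the non-cooperative game

### *A. Signal model*

There are $K\ge2$ users. User $k$ has channel gain $h_k\neq0$, rate $R_k>0$ and power $p_k\ge0$, and the noise variance is $\sigma^2>0$. Put

$$q_k=\frac{p_k|h_k|^2}{\sigma^2},\qquad a_k=\frac{R_k|h_k|^2}{\sigma^2},\qquad S=1+\sum_{k=1}^Kq_k .$$

With single-user decoding (SUD), the SINR and the utility of user $k$ are

$$x_k=\frac{q_k}{S-q_k},\qquad u_k=\frac{R_kf(x_k)}{p_k}=a_k\frac{f(x_k)}{q_k}=a_k\frac{g(x_k)}{S-q_k}, \tag{1}$$

where $g(x)=f(x)/x$ and $g(0)=0$. A silent user has utility zero.

As in [1], we work in the non-saturated regime, so power limits are left out of the calculations. The Appendix justifies this.

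The efficiency function $f$ is bounded, non-decreasing, continuously differentiable on $[0,\infty[$ and twice differentiable on $]0,\infty[$. We keep two standing assumptions of [1]:

- The utility tends to zero with the power [1, App. A], that is, $f(0)=f'(0)=0$.
- The equation $xf'(x)=f(x)$ has exactly one positive solution $\beta^*$.

The second is all that we need from the sigmoidal shape of $f$. It holds when $f$ is strictly convex and then strictly concave [7]. Indeed, $xf'-f$ has derivative $xf''$, so it rises from $0$ and then falls. It thus has at most one positive zero, and a maximizer of $g$ provides one.

### *B. Review of the non-cooperative game*

The function $g$ is continuous, non-negative, not identically zero, and tends to zero at $0$ and at infinity. Since $x^2g'=xf'-f$, its only stationary point in $]0,\infty[$ is $\beta^*$. Hence $g$ increases strictly up to $\beta^*$ and decreases strictly afterwards. In particular $f>0$ on $]0,\infty[$. As $S-q_k$ does not depend on $q_k$, Eq. (1) shows that

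$$\text{user $k$ plays a best response}\iff x_k=\beta^*. \tag{2}$$

Next, rearrange the definition of $x_k$ and sum over $k$:

$$q_k=S\,\frac{x_k}{1+x_k},\qquad \frac1S=1-\sum_{k=1}^K\frac{x_k}{1+x_k}. \tag{3}$$

Conversely, take any non-negative $x_1,\dots,x_K$ for which the last expression is positive. Then (3) defines powers with $1+\sum_kq_k=S$ and with these SINRs. So an SINR vector is feasible exactly when that expression is positive, and it then determines the powers.

Taking all $x_k=\beta^*$, we see that an NE exists if and only if $(K-1)\beta^*<1$. It is then unique, with

$$q_k=q^{\mathrm{SUD}}=\frac{\beta^*}{1-(K-1)\beta^*}\quad\text{for all }k. \tag{4}$$

## III. A hierarchical game with single-user decoding

User $i$ now moves first, and the other users observe his power.

*Definition 1 (Stackelberg equilibrium): A followers' equilibrium is a power profile at which every user $j\ne i$ plays a best response. An SE is a followers' equilibrium which maximizes $u_i$ among all followers' equilibria.*

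We will see that each power of the leader belongs to exactly one followers' equilibrium, so this agrees with [1, Def. 1]. For $(K-2)\beta^*<1$, put

$$c=\frac{(K-1)\beta^*}{1-(K-2)\beta^*},\qquad \phi(x)=x(1-cx)f'(x)-f(x),$$

$$D(x)=1-(K-2)\beta^*-(K-1)\beta^*x=D(0)(1-cx).$$

*Proposition 2:* (EXISTENCE, UNIQUENESS AND FORM OF THE SE). *In the model of Sec. II, let $(K-2)\beta^*<1$. Then an SE exists and $\phi$ has a largest positive zero $\gamma^*$. Suppose moreover that either*

*(i) $\phi$ has no other positive zero, or*

*(ii) $\phi$ has at most one stationary point in $]0,\gamma^*[$.*

*Then the SE is unique, and it is given by*

$$p_i^{\mathrm{SE}}=\frac{\sigma^2}{|h_i|^2}\frac{\gamma^*(1+\beta^*)}{D(\gamma^*)},\qquad p_j^{\mathrm{SE}}=\frac{\sigma^2}{|h_j|^2}\frac{\beta^*(1+\gamma^*)}{D(\gamma^*)}\quad(j\neq i). \tag{5}$$

*Proof:*

(a) The followers. By (2), they are in equilibrium exactly when all their SINRs equal $\beta^*$. If $x$ denotes the leader's SINR, (3) becomes

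$$\frac1S=\frac1{1+x}-\frac{(K-1)\beta^*}{1+\beta^*}=\frac{D(x)}{(1+x)(1+\beta^*)}.$$

The followers' equilibria are therefore exactly the profiles

$$q_i=\frac{x(1+\beta^*)}{D(x)},\qquad q_j=\frac{\beta^*(1+x)}{D(x)}\quad(j\ne i),\qquad 0\le x<\frac1c. \tag{6}$$

Along this curve $q_i$ increases strictly from $0$ to infinity, so each power of the leader occurs once.

(b) Existence. On the curve (6), the leader's utility is $a_iH(x)/(1+\beta^*)$, where

$$H(x)=g(x)D(x)=D(0)\left[\frac{f(x)}x-cf(x)\right],\qquad H'(x)=D(0)\frac{\phi(x)}{x^2}. \tag{7}$$

The function $H$ is continuous on $[0,1/c]$, zero at both ends and positive in between. So it attains its maximum, and every maximizer is interior and is a zero of $\phi$. These maximizers give exactly the SE. Since $\phi$ is continuous and $\phi\le-f<0$ on $[1/c,\infty[$, it has a largest positive zero $\gamma^*$.

(c) Uniqueness. We have $\phi(0)=\phi(\gamma^*)=0$. By Rolle's theorem, a zero in between would give two stationary points in $]0,\gamma^*[$, so (ii) implies (i). Under (i), the only maximizer of $H$ is $\gamma^*$, and (6) at $x=\gamma^*$ is (5). ■

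This contains [1, Prop. 2]. There, $\gamma^*$ is introduced as the positive zero of $\phi$, and both the stationary point condition and the curvature condition $f''(0)/f'(0)\ge2c$ are assumed. We have not used the curvature condition. The load condition $(K-2)\beta^*<1$ is implicit in [1], and it is necessary: without it the value of $1/S$ in step (a) is never positive, so the followers have no non-saturated equilibrium.

The proof also covers the variant with $f'(0)>0$ and $f''(0)>2cf'(0)$, which lies outside our standing assumptions but is allowed in [4]. In that case $g$ and $H$, extended by continuity, have positive slope at $0$, so their maxima are still interior.

As an example, take the usual efficiency function $f(x)=(1-e^{-x})^M$ with $M\ge2$. For $x>0$, the equation $\phi(x)=0$ reads

$$M(1-cx)=\frac{e^x-1}{x}.$$

The left side decreases and the right side increases, so (i) holds.

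We now compare the roles a user can play. Neither (i) nor (ii) is needed for this. The function $H$ does not depend on who leads, and user $k$ obtains the same utility $u_k^L=a_k\max H/(1+\beta^*)$ at every SE in which he is the leader.

*Proposition 3:* (FOLLOWING VERSUS LEADING). *Let $(K-2)\beta^*<1$. At every SE, the leader's SINR is less than $\beta^*$, and every follower $k$ has a utility $u_k^F>u_k^L$.*

*Proof:* If $\beta^*\le x<1/c$, then $H'(x)=g'(x)D(x)+g(x)D'(x)<0$. Thus the leader's SINR $\gamma$ is less than $\beta^*$. By (6),

$$u_k^F=a_k\frac{g(\beta^*)D(\gamma)}{1+\gamma}>a_k\frac{g(\gamma)D(\gamma)}{1+\beta^*}=u_k^L .\qquad■$$

*Proposition 4:* (IMPROVEMENT FOR ALL USERS). *Let $(K-1)\beta^*<1$. At every SE, each user has a strictly higher utility and a strictly lower power than at the NE.*

*Proof:* Whoever leads, the NE is the point $x=\beta^*$ of (6). By Prop. 3 this point does not maximize $H$, and so $u_k^{\mathrm{SUD}}<u_k^L<u_k^F$ for every $k$. All the powers in (6) increase strictly with $x$, and $x<\beta^*$ at an SE. ■

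## IV. A hierarchical game with successive interference cancellation

The second form of hierarchy in [1] is a decoding order, with all users moving simultaneously. Let user $k$ be decoded with rank $K-k+1$. Then $S-q_k$ is replaced in (1) by $I_k=1+\sum_{j<k}q_j$, and (2) remains valid. The next two results are [1, Props. 5 and 6]. The recursion below is the one which gives the powers in [1]. It also settles existence and uniqueness, so the two general equilibrium theorems invoked there can be omitted.

*Proposition 5:* (THE NE UNDER SIC). *The game with SIC has exactly one NE, given by $q_k^{\mathrm{SIC}}=\beta^*(1+\beta^*)^{k-1}$.*

*Proof:* By (2), a profile is an NE if and only if $q_k=\beta^*I_k$ for all $k$. Since $I_1=1$ and $I_{k+1}=I_k+q_k$, this triangular system has exactly one solution, for which $I_k=(1+\beta^*)^{k-1}$. ■

*Proposition 6:* (COMPARISON OF THE RECEIVERS). *Let $(K-1)\beta^*<1$. Every user has a strictly higher utility at the NE with SIC than at the NE with SUD.*

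*Proof:* All SINRs equal $\beta^*$ in both cases, so it suffices to compare powers. Bernoulli's inequality gives

$$(1+\beta^*)^{-(k-1)}\ge1-(k-1)\beta^*\ge1-(K-1)\beta^*.$$

The first inequality is strict for $k\ge2$ and the second for $k=1$. Hence $q_k^{\mathrm{SIC}}<q^{\mathrm{SUD}}$. ■

## V. Conclusion

In the non-saturated regime, the Stackelberg game of [1] reduces to maximizing $(1-cx)f(x)/x$ on $[0,1/c]$. Its main result then follows from the identity (3), the extreme value theorem and Rolle's theorem. The comparisons between leading, following and simultaneous play come from the same parametrization. We have not revisited the choice of the best leader or decoding order [1, Sec. V].

## Appendix
## Finite power limits

Like the proof in [1], Sec. III lets the followers respond without a power limit. One may ask whether the leader could gain by driving them into saturation. The following complement, which is not used above, rules this out when the limits are large enough. Let $q_k$ be restricted to $[0,\bar q_k]$ with $\bar q_k>0$, and put $m=\min_{j\ne i}\bar q_j$.

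*Proposition 7:* (EFFECT OF THE LIMITS). *Let $(K-2)\beta^*<1$, and assume (i) or (ii).*

*(a) Any SE of the limited game at which no limit is reached is given by (5).*

*(b) The profile (5) is the unique SE of the limited game if it respects the limits and*

$$\frac{a_i\,g(\beta^*)}{1+(K-1)m}<u_i^L. \tag{8}$$

*Both requirements hold for all sufficiently large limits. They also hold whenever $(K-1)\beta^*<1$ and the NE (4) respects the limits.*

*Proof:* Put $b=\beta^*/(1+\beta^*)$. By (3), $x_j-\beta^*$ has the sign of $q_j-bS$. The monotonicity of $g$ on each side of $\beta^*$ then shows that follower $j$ plays a best response exactly when $q_j=\min\{bS,\bar q_j\}$. For a given $q_i$, followers' equilibria thus correspond to solutions of

$$S=1+q_i+\sum_{j\ne i}\min\{bS,\bar q_j\}.$$

The right side is a contraction of $[1,\infty[$, because $(K-1)b<1$. So there is exactly one followers' equilibrium for each $q_i$. It is given by (6) whenever that profile respects the limits.

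(a) Such an SE lies on (6), with $x>0$ because any positive power gives the leader a positive utility. Nearby points of (6) also respect the limits. Hence $H'(x)=0$, and $x=\gamma^*$.

(b) Among the points of (6), the profile (5) is the leader's only optimum. At a followers' equilibrium outside (6), some follower $j$ has $bS>\bar q_j\ge m$. All followers then have normalized power at least $m$. By (1), the leader obtains at most the left side of (8), which is less than his utility at (5).

Finally, the left side of (8) tends to zero as $m\to\infty$. If the NE exists and respects the limits, then $m\ge q^{\mathrm{SUD}}$, so that side is at most $u_i^{\mathrm{SUD}}$. Prop. 4 then gives (8) and shows that (5) respects the limits. ■

## References

[1] S. Lasaulce, Y. Hayel, R. El Azouzi, and M. Debbah, "Introducing hierarchy in energy games," *IEEE Trans. Wireless Commun.*, vol. 8, no. 7, pp. 3833–3843, 2009. arXiv:0903.2966.

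[2] D. Goodman and N. Mandayam, "Power control for wireless data," *IEEE Personal Commun.*, vol. 7, pp. 48–54, 2000.

[3] M. Le Treust, S. Lasaulce, Y. Hayel, and G. He, "Green power control in cognitive wireless networks," arXiv:1304.4199, 2013.

[4] M. Haddad, P. Wiecek, O. Habachi, and Y. Hayel, "A game theoretic analysis for energy efficient heterogeneous networks," arXiv:1310.3883, 2013.

[5] A. Sampath, P. S. Kumar, and J. M. Holtzman, "Power control and resource management for a multimedia CDMA wireless system," in *Proc. IEEE PIMRC*, 1995.

[6] F. Meshkati, H. V. Poor, and S. C. Schwartz, "Energy-efficient resource allocation in wireless networks: An overview of game-theoretic approaches," arXiv:0705.1787, 2007.

[7] V. Rodriguez, "An analytical foundation for resource management in wireless communication," in *Proc. IEEE GLOBECOM*, 2003.

[8] B. von Stengel, "Follower payoffs in symmetric duopoly games," *Games and Economic Behavior*, vol. 69, no. 2, pp. 512–516, 2010.
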